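# Online Knapsack with Removable Integer Items: A Sharp Recourse Threshold for Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online unweighted knapsack problem with removal and recourse, packed items may be removed freely, and a limited number of discarded items may be reinserted. Fotakis, Gourvès, Pagourtzis and Patsilinakos showed that, for small items of real size, about half an item is lost unless the recourse budget grows with the number of items that fit. We determine how far their guarantees can be improved when the sizes are integers bounded by $U$. For every capacity of at least $2U^3$, there is a sharp threshold at $2U$ recourse operations. With $\alpha U$ operations, for fixed $\alpha<2$ and large $U$, the best additive loss of a deterministic algorithm lies between $(2-\alpha)^2U/32-1$ and $(2-\alpha)^2U$. For $\alpha>2$ it is at most $\ln U/(\alpha-2)$. The impossibility result uses three item sizes and extends, with another constant, to randomized algorithms with a worst-case budget. For every capacity, $U\ln U$ operations suffice to hold an optimal solution at all times.

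## 1 Introduction

In the online unweighted knapsack problem, items $o_1,o_2,\dots$ are presented one per round. Item $o$ has size $|o|$, and a set $S$ has value $v(S)=\sum_{o\in S}|o|$. A *solution* is a set of revealed items whose value is at most the capacity $C$. The algorithm holds a solution $S_i$ after round $i$, and the input may stop after any round. Let $\mathrm{OPT}_i$ be the optimal value after round $i$. The competitive ratio (CR) is the worst-case value of $v(S_i)/\mathrm{OPT}_i$.

If packed items can be *removed*, the best deterministic CR is $(\sqrt5-1)/2$ [8]. Böckenhauer et al. [2] added *recourse*: rejected and removed items wait in a buffer, and moving one of them into the knapsack costs one recourse operation. Round $i$ thus costs $|S_i\setminus(S_{i-1}\cup\{o_i\})|$. With $r\in\{1,2,3\}$ operations in total, the best CR is $\frac{r+1}{r+2}$. Gourvès and Pagourtzis [6] instead assumed a known upper bound $uC$ on the sizes.

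Fotakis et al. [4] combined the two models. For an integer $k\ge3$, they obtain a CR of $\frac{k+1}{k+2}$ with $\lfloor k/2\rfloor$ operations when $u\le 1/k$. They also show that $k-2$ operations cannot give more than $1-\frac1{2k}$ when $u>1/k$. In other words, about half an item is lost unless the budget is linear in $k$.

Their hard instance needs ever finer sizes as $k$ grows: it can be scaled to integers only if the largest size is at least $2(k-1)$. This leaves open what recourse can achieve when the sizes come from a fixed range of integers and the knapsack is large.

### 1.1 Contribution

Throughout, $C\ge U\ge2$ are integers and all sizes lie in $\{1,\dots,U\}$, so $u=U/C$. The *loss* in round $i$ is $\mathrm{OPT}_i-v(S_i)$, and the loss of an algorithm is the maximum over all rounds and instances. Let $L(C,U,r)$ be the least loss of a deterministic online algorithm with at most $r$ recourse operations in total. We do not restrict running time.

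An algorithm with loss $\Delta$ has CR at most $1-\Delta/C$. Our algorithms lose nothing while all items fit, so for them loss $\Delta$ gives CR at least $1-\Delta/(C-U+1)$.

For $C\ge 2U^3$ we obtain the following bounds, none of which depends on $C$.

| Budget $r$ | Optimal loss $L(C,U,r)$ | Theorems |
|---|---|---|
| $\alpha U$, with $0\le\alpha<2$ fixed and $U$ large | between $(2-\alpha)^2U/32-1$ and $(2-\alpha)^2U$ | 3 and 4 |
| $\alpha U$, with $\alpha>2$ | at most $\ln U/(\alpha-2)$ | 2 |
| $U\ln U$ | $0$ | 1 |

The loss therefore falls from linear to at most logarithmic in $U$ when the budget crosses $2U$. Below the threshold, the best CR is $1-\Theta((2-\alpha)^2u)$. In comparison, the algorithm of [4] is allowed about $C/(2U)$ operations and guarantees a loss of about $U$.

The impossibility result (Section 2.2) comes from one fixed sequence. It holds even for an algorithm that knows the sequence and is only unaware of where it stops, so predictions of the item sizes cannot move the threshold. The algorithms of Section 2.1 are *adaptive* in the sense of [4], since they do not need to know $U$. Their main ingredient is an online rule that, for $C\ge2U^3$, preserves the optimum while keeping at most $U-1$ of the items that arrive after the knapsack first overflows. Section 3 matches the quadratic behaviour below the threshold.

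### 1.2 Additional Related Work

Small integer sizes are well studied offline. Pisinger [9] introduced balanced sequences of insertions and removals. Proximity results of Eisenbrand and Weismantel [3], in the form given by Polak et al. [10, Lemma 2.1], show that some optimal solution differs from a greedy one in at most $2U$ items. The same argument bounds one online update by $O(U)$ operations, and hence a whole run by $O(U^2)$. Our Lemma 1 is this balancing argument, refined to take the unused capacity into account. We know of no earlier subquadratic bound on the total recourse in terms of $U$.

Computing modulo the size of an abundant item goes back to Gomory's group relaxation [5]. The alternative "growth or period" for modular subset sums, used in Lemma 3, is standard in additive combinatorics. The exchanges in our hard instance generalize the two-for-one exchanges of [4, Lemmas 1 and 2]. Other ways to limit repacking include a buffer of bounded capacity [7] and a bound on the migrated volume [1].

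## 2 Recourse with Integer Sizes

The *gap* of a solution is $g(S)=C-v(S)$. The *first overflow* is the first round in which the revealed items do not all fit, and $X_0$ is the set of items revealed up to and including that round. All our algorithms pack every item before the first overflow, and in that round they keep an optimal subset of $X_0$. This needs no recourse. From then on their gap, like that of every optimal solution, is less than $U$.

Among the best solutions of a family, one with the fewest items outside $S$ is called *closest* to $S$.

### 2.1 Lower Bounds on the Best Competitive Ratio

We first bound the cost of a single update.

**Lemma 1.** *Let $S,S'$ be solutions with $g(S')\le g(S)<U$, and let $P\subseteq S'\setminus S$. There is a chain of solutions $S=W_0,W_1,\dots,W_{|P|}$, all with gap less than $U$, each obtained from the previous one by inserting one item of $P$ and removing zero or more items of $S\setminus S'$. For $i<j$, consider the exchange that turns $W_i$ into $W_j$, and let $\theta=v(W_j)-v(W_i)$.*

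*(i) If $0<\theta\le g(S')$, performing the exchange on $S$ gives a better solution than $S$.*

*(ii) If $-g(S')\le\theta\le0$, reversing the exchange on $S'$ gives a solution that is at least as good as $S'$ and has fewer items outside $S$.*

*Proof.* Insert the items of $P$ one at a time. After each insertion, remove items of $S\setminus S'$ one at a time while the value exceeds $C$. This succeeds because $(S\cap S')\cup P\subseteq S'$. If nothing is removed, the gap decreases. Otherwise the last removal starts above $C$ and leaves a gap less than $U$.

The exchange inserts a nonempty subset of $S'\setminus S$ and removes a subset of $S\setminus S'$. It can therefore be performed on $S$, giving value $v(S)+\theta$, and reversed on $S'$, giving value $v(S')-\theta$. Both statements follow. ∎

**Lemma 2.** *Let $S$ be optimal for an item set $X$, with $g(S)<U$. Let $S'$ be an optimal solution for $X'\supseteq X$ that is closest to $S$. Then*
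$$|(S'\setminus S)\cap X|\le\frac{U-1-g(S)}{g(S')+1}.$$

*Proof.* Apply Lemma 1 with $P=(S'\setminus S)\cap X$. Case (i) contradicts the optimality of $S$, and case (ii) contradicts the choice of $S'$. So the $|P|+1$ values $v(W_i)$ are pairwise at least $g(S')+1$ apart. Since $W_i\subseteq X$, they all lie in $[C-U+1,\,C-g(S)]$. ∎

**Theorem 1.** *For every capacity, moving in each round to a closest optimal solution gives loss $0$ and uses at most $U\ln U$ recourse operations.*

*Proof.* After the first overflow, the solution changes only when its gap drops from some $g\le U-1$ to some $g'\le g-1$. By Lemma 2, such a round costs at most $\frac{U-1}{g'+1}-1$. Each value of $g'$ occurs at most once, so the total is at most
$$\sum_{j=1}^{U-1}\Big(\frac{U-1}{j}-1\Big)=(U-1)\sum_{j=2}^{U-1}\frac1j\le U\ln U. \qquad ∎$$

Updating less often saves on the old items that Lemma 2 counts. However, the lemma says nothing about items that arrived since the previous update. We control these by ignoring almost all arrivals.

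Assume $C\ge2U^3$. Let $p$ be a size whose copies in $X_0$ have the largest total size. This total is at least $v(X_0)/U>2U^2$. Let $Z$ be the set of the other items of $X_0$. For a set $Y$ of later items, define
$$R(Y)=\{(v(Y')-v(Z'))\bmod p:\ Y'\subseteq Y,\ Z'\subseteq Z\}\subseteq\mathbb Z_p .$$
Call $Y$ *saturated* if every element of $R(Y)$ has such a representation with $v(Y')\ge v(Z')$. The inequality matters because copies of $p$ can be removed from $X_0$, whereas there may be none to add.

**Algorithm 1** (after the first overflow, with an integer parameter $\Delta\ge0$)

1. Set $Y\gets\emptyset$, and let $S$ be an optimal subset of $X_0$.
2. When an item $o$ arrives:
   - If $Y$ is saturated and $R(Y\cup\{o\})=R(Y)$, ignore $o$ for good. Otherwise add $o$ to $Y$.
   - If the optimal value for $X_0\cup Y$ exceeds $v(S)+\Delta$, replace $S$ by a closest optimal solution for $X_0\cup Y$.

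A *period* of $A\subseteq\mathbb Z_p$ is an element $x$ with $A+x=A$. We use two elementary facts. If $x$ is not a period of $A$, then $A\cup(A+x)$ and $A\cup(A-x)$ are larger than $A$. A period of $A$ is also a period of every union of translates of $A$.

**Lemma 3.** *If $Y$ is not saturated, then $|Y|+1<|R(Y)|\cdot U/p$.*

*Proof.* Let $A$ be the set of subset sums of $Y$ modulo $p$. Its periods form a subgroup $H=h\mathbb Z_p$, where $h$ divides $p$. Both $A$ and $R(Y)$ are unions of cosets of $H$. Let $k=|R(Y)|\,h/p$ be the number of cosets in $R(Y)$.

Scan $Y$ in any order. Let $Y_0$ contain the items that enlarge the set of subset sums modulo $p$, and let $Y_1$ contain the rest. Then $Y_0$ alone generates $A$. Each size in $Y_1$ is a period of $A$, hence a multiple of $h$, so $v(Y_1)\ge h|Y_1|$.

Suppose that $f$ items of $Y_0$ have size divisible by $h$ and $e$ items do not. Each of the $f$ items enlarges the set of subset sums of those among them that precede it. Otherwise it would be a period of that set, and thus of the subset sums of all preceding items. These sums lie in $H$, so $f+1\le p/h$.

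The image of $A$ in $\mathbb Z_h$ has no nonzero period. Hence each of the other $e$ items enlarges the set of subset sums modulo $h$, and $A$ contains at least $e+1$ cosets.

Now start from $A'=A$ and scan $Z$, replacing $A'$ by $A'\cup(A'-|z|)$ for each item $z$. The process ends with $R(Y)$. Let $Z_0$ contain the items that enlarge $A'$. Each adds a whole coset, so $|Z_0|\le k-e-1$.

Since $v(Y_1)$ is a period of $A$, every element of $R(Y)$ is congruent to $v(Y_1\cup Y')-v(Z')$ for some $Y'\subseteq Y_0$ and $Z'\subseteq Z_0$. As $Y$ is not saturated, we must have $v(Y_1)<v(Z_0)$. Therefore $|Y_1|<(k-e-1)U/h$. Using $h\le p\le U$, we get
$$|Y|+1=e+(f+1)+|Y_1|<e\,\frac Uh+\frac Uh+(k-e-1)\frac Uh=|R(Y)|\,\frac Up. \qquad ∎$$

**Lemma 4.** *Let $C\ge2U^3$. After every round of Algorithm 1, we have $|Y|\le U-1$, and $X_0\cup Y$ contains an optimal solution for all the revealed items.*

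*Proof.* Adding an item to a saturated set leaves it saturated, because each new residue is an old one plus the new size.

If $Y$ is not saturated, Lemma 3 gives the size bound. Otherwise let $Y^*$ be the first saturated state of $Y$. Then $|Y^*|<|R(Y^*)|\,U/p$. This is trivial if $Y^*=\emptyset$, and otherwise follows from Lemma 3 applied to the preceding state. Every later addition enlarges $R(Y)$, so there are at most $p-|R(Y^*)|\le(p-|R(Y^*)|)\,U/p$ of them. Hence $|Y|<U$.

The second statement is clear if no item has been ignored, so assume that $Y$ is saturated. The size of an ignored item is a period of $R(Y)$ when the item arrives, and it remains one. Adding all ignored items to $Y$ would therefore leave $R(Y)$ unchanged.

Let $w>C-U$ be the optimal value. By the previous paragraph, $(w-v(X_0))\bmod p$ belongs to $R(Y)$. Saturation gives a set $W=(X_0\setminus Z')\cup Y'$, with $Z'\subseteq Z$ and $Y'\subseteq Y$, such that $v(W)\equiv w\pmod p$ and $v(W)\ge v(X_0)>w$. Moreover,
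$$v(W)-w<(C+U)+(U-1)U-(C-U)\le2U^2 .$$
The copies of $p$ in $W$ have total size greater than $2U^2$. Removing $(v(W)-w)/p$ of them leaves a solution of value $w$. ∎

**Theorem 2.** *For $C\ge2U^3$ and every integer $\Delta\ge0$, Algorithm 1 has loss at most $\Delta$ and uses at most $2U+\frac{U\ln U}{\Delta+1}$ recourse operations.*

*Proof.* The loss bound follows from Lemma 4. Let $g_0\le U-1$ be the gap at the first overflow, and let $g_1,\dots,g_T$ be the gaps after the updates. Each update gains at least $\Delta+1$. Thus $g_t\ge(T-t)(\Delta+1)$ and $T(\Delta+1)\le U-1$.

An update inserts two kinds of items. Those that joined $Y$ since the previous update (or since the first overflow) cost at most $U-1$ over the whole run, by Lemma 4. By Lemma 2, the others cost at most $U/(g_t+1)$ in update $t$. Finally,
$$\sum_{t=1}^T\frac{1}{g_t+1}\le1+\int_0^{T}\frac{dx}{(\Delta+1)x+1}\le1+\frac{\ln U}{\Delta+1}. \qquad ∎$$

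### 2.2 Upper Bounds on the Best Competitive Ratio

We now show that the term $2U$ is necessary. The instance forces a long series of exchanges, each gaining one unit. A last item then forces the algorithm to undo them all. Each direction costs almost $U$ operations.

**Theorem 3.** *Let $C\ge2U^2$, and let $\Delta\ge0$ be an integer.*

*(a) There is an instance with at most three item sizes on which every sequence of solutions with loss at most $\Delta$ in each round uses at least $2U-\sqrt{32U(\Delta+1)}$ recourse operations.*

*(b) Suppose a randomized algorithm never uses more than $r$ operations and has expected loss at most $\Delta$ in each round of every fixed instance. Then $r\ge2U-\sqrt{96U(\Delta+1)}$.*

*Proof.* Let $D=2\Delta+2$ for (a) and $D=6\Delta+6$ for (b). Both bounds equal $2U-4\sqrt{UD}$, so we may assume $U>4D$. Set
$$m=\big\lceil\sqrt{U/D}\,\big\rceil\ge3,\qquad d=\Big\lfloor\frac{U-1}{m}\Big\rfloor\ge\frac Um-1 .$$
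Then
$$(m-1)(d+1-D)\ge U-\frac Um-(m-1)D\ge U-2\sqrt{UD}>0. \tag{1}$$
In particular $d\ge D$.

*The instance.* Let $p=md+1\le U$ and $q=p-d$, so that $d<q$ and
$$mq=(m-1)p+1 .$$
As $p$ and $q$ are coprime, we can write $C-d=Np+N'q$ with $0\le N'<p$. Since $N'q+d\le pq\le U^2$, we have $N\ge U$. Fix an integer $\lambda$ with $0\le\lambda<d$. The instance has three parts:

1. $N$ items of size $p$ and $N'$ items of size $q$;
2. $\lambda m$ further items of size $q$;
3. one item of size $d$.

*The second part.* Consider a solution without the last item that has $N'+am+b$ items of size $q$, where $0\le a\le\lambda$ and $0\le b<m$. Since $mq\equiv1$ and $q\equiv-d$ modulo $p$, its gap is congruent to $(b+1)d-a$. This number lies in $[1,p-1]$, so
$$\text{gap}\ \ge\ (b+1)d-a. \tag{2}$$
For $b=0$, equality is attained with $N-a(m-1)\ge0$ items of size $p$. To a solution with fewer than $N'$ items of size $q$ we assign $a=b=0$. Its gap is at least $d+q$, so (2) still holds.

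Let $a_n,b_n$ describe the algorithm's solution after $n$ items of the second part. Then $a_0=0$ and $a_n\le\lfloor n/m\rfloor$. A gap of $d-\lfloor n/m\rfloor$ is attainable at that time, so by (2) the loss is at least
$$b_nd+\big(\lfloor n/m\rfloor-a_n\big). \tag{3}$$

Suppose $a_n-a_{n-1}=i\ge1$. Then the number of packed items of size $q$ grows by at least $im-b_{n-1}$, and only one of them can be the arriving item. The round thus costs at least $i(m-1)-b_{n-1}$. With $a^*=a_{\lambda m}$, the second part costs at least
$$(m-1)a^*-\sum_{n<\lambda m}b_n .$$
At its end, the algorithm holds at most $N-a^*(m-1)$ items of size $p$. This is trivial for $a^*=0$, and otherwise one more would give a value of at least $C-d+a^*+p>C$.

*The last item.* The first part and the last item fill the knapsack exactly. We claim that every solution with gap less than $d-\lambda$ contains all $N$ items of size $p$. By (2), it contains the last item. Let it have $N'+j$ items of size $q$.

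- If $j<0$, the gap is at least $q>d$.
- If $j=am+b>0$, the gap is congruent to $bd-a$ modulo $p$. It is thus at least $d-\lambda$ when $b\ge1$, and at least $p-\lambda$ when $b=0$.
- If $j=0$ and an item of size $p$ is missing, the gap is at least $p$.

This proves the claim. A run whose final loss is less than $d-\lambda$ therefore pays at least $a^*(m-1)$ in the last round. Its total recourse is at least
$$2(m-1)\lambda-\Psi,\qquad\text{where }\ \Psi=2(m-1)(\lambda-a^*)+\sum_{n<\lambda m}b_n\ \ge0. \tag{4}$$

*Part (a).* Take $\lambda=d-\Delta-1$, so that (4) applies. By (3), every $b_n$ is $0$ and $\lambda-a^*\le\Delta$. The recourse is at least $2(m-1)(d-2\Delta-1)$, and (1) gives the bound.

*Part (b).* Take $\lambda=d-2\Delta-1$. By Markov's inequality, the final loss is less than $d-\lambda$ with probability greater than $1/2$. By (3), $\mathbb E[b_n]\le\Delta/d$ and $\mathbb E[\lambda-a^*]\le\Delta$. Hence
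$$\mathbb E[\Psi]\le2(m-1)\Delta+m\Delta\le4(m-1)\Delta .$$
So some run to which (4) applies has $\Psi\le8(m-1)\Delta$. It uses at least $2(m-1)(d-6\Delta-1)$ operations, and (1) gives the bound. ∎

## 3 An Algorithm Below the Threshold

By Theorem 3, tolerating a loss of $\varepsilon U$ lowers the required budget below $2U$ by at most about $\sqrt{32\varepsilon}\,U$. We now show that a saving of order $\sqrt\varepsilon\,U$ is attainable.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\eta>0$. For all sufficiently large $U$ and every capacity, there is a deterministic algorithm, knowing $U$, that has loss at most $\varepsilon U$ and uses at most $\big(1+(1-\sqrt\varepsilon)^2+\eta\big)U$ recourse operations.*

Informally, suppose that each improvement inserts $m$ items. If it is made at once, the arriving item is free, which saves a $1/m$ fraction of the cost. If $m$ is large, the chain of Lemma 1 yields $m$ intervals of length about $\varepsilon U$ that contain no subset sum, and this limits the number of improvements.

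Let $\beta\in(0,\varepsilon/10]$ be a small constant, chosen at the end, and set
$$\ell=\lceil3/\varepsilon^2\rceil,\qquad n=\lceil2\ell/\beta^2\rceil,\qquad M=\lceil3n^2/\varepsilon\rceil,\qquad\zeta=\beta^2U .$$
Split $(0,U]$ into $M$ size classes of length $U/M$. The first $M$ items of each class are *rare*, and all other items are *common*. A solution is *locally optimal* if no solution with the same rare items is better.

**Algorithm 2** (after the first overflow, for $C\ge MU$). When an item arrives, let $\mathrm{OPT}$ be the new optimal value.

1. *Final step.* If $C-\mathrm{OPT}\le\varepsilon U$, move to a closest optimal solution and never change it again.
2. *Local step.* Otherwise move to a closest best solution among those with the same rare items as $S$.
3. *Global step.* If $\mathrm{OPT}-v(S)>\zeta$ after the local step, move to a closest optimal solution.

The analysis needs the fact that subset sums near $C$ can be shifted, approximately, by the sizes of common items. Its proof is in the Appendix.

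**Lemma 5.** *Let $X$ be the set of revealed items, with $C\ge MU$ and $v(X)\ge C+MU$. Let $\sigma$ be a sum of at most $\ell$ terms $\pm|x|$, where each $x\in X$ is common and $|x|>\varepsilon U$. If a subset of $X$ has value $w\in(C-U,C]$, then some subset of $X$ has value within $\zeta$ of $w+\sigma$.*

*Proof (of Theorem 4).* If $C<MU$, a simpler rule suffices: pack each item that fits, and switch to an optimal solution whenever the loss would exceed $\varepsilon U$. There are fewer than $1/\varepsilon$ switches. At a switch, every buffered item is larger than the gap, which exceeds $\varepsilon U$. Each switch thus costs at most $M/\varepsilon$, and the total is constant.

Now let $C\ge MU$ and run Algorithm 2. Its loss is at most $\zeta$ before the final step and at most $\varepsilon U$ afterwards. Its value never decreases. Until the final step, its solution is locally optimal after every step. We bound the three kinds of steps separately.

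*The final step.* Apply Lemma 1 with $P=S'\setminus S$. By (ii), the values in the chain are distinct integers of $(C-U,C]$. The step therefore costs at most $U-1$.

*Global steps.* There are at most $\beta^{-2}$ of them. For one such step, apply Lemma 1 with $P=S'\setminus S$. At most $M^2$ transitions of the chain involve a rare item, and they cut it into at most $M^2+1$ pieces. Within a piece, (i) contradicts local optimality and (ii) contradicts closeness. The values in a piece are thus more than $g(S')>\varepsilon U$ apart, so a piece has at most $1+1/\varepsilon$ sets. The total cost of global steps is bounded independently of $U$.

*One local step.* Call a local step from $S$ to $S'$ *paid* if it reinserts a nonempty set $P$ of buffered items. A paid step raises the value by at least $1$, so $S'$ contains the arriving item $o$. We also have $|o|>g(S)>\varepsilon U$. Otherwise $S\cup\{o\}$ would be a closer solution, and it would be at least as good because $v(S')\le v(S)+|o|$.

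Apply Lemma 1 to $P$, and call the numbers $v(W_i)-v(S)$ the *offsets* of the step. They have three properties.

- They are pairwise more than $\varepsilon U$ apart, since (i) and (ii) are excluded as above. So the step has $|P|+1$ offsets and costs $|P|<1/\varepsilon$.
- Each offset $\sigma$ satisfies $v(S)+\sigma>C-U$. By local optimality, $\sigma\le0$.
- Both $\sigma$ and $-\sigma$ have the form required in Lemma 5. Indeed, the exchanged items are common. They are larger than $\varepsilon U$, because the inserted ones do not fit into $S$ and the removed ones do not fit into $S'$. The chain removes total size less than $(|P|+1)U$, so it involves at most $|P|+(|P|+1)/\varepsilon\le\ell$ items.

*All local steps.* Let $B=\lceil\beta U\rceil$, and let $U$ be so large that $B\le2\beta U$ and $\varepsilon B\ge M$. Divide the paid steps into $I\le1/\beta$ consecutive blocks of $B$ steps and a remainder of fewer than $B$ steps. The remainder costs at most $B/\varepsilon$, so we may assume $I\ge1$.

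Consider the end of the round that completes block $i$. Let $s_i$ be the algorithm's value and $A_i$ the set of subset sums of the revealed items. Then
$$s_{i+1}\ge s_i+B,\qquad s_i<C-\varepsilon U,\qquad A_i\cap(s_i+\zeta,\,C]=\emptyset. \tag{5}$$
Let $F_i$ be the set of offsets of a most expensive step in blocks $1,\dots,i$, and let $m_i=|F_i|\le2/\varepsilon$. Block $i$ costs at most $B(m_i-1)$.

After the first block, the revealed items have total size at least $C+B\varepsilon U\ge C+MU$, so Lemma 5 applies. For $\sigma\in F_i$, the set $A_i$ avoids $(s_i+\sigma+2\zeta,\ C+\sigma-\zeta]$. Otherwise shifting by $-\sigma$ would contradict (5).

For $1\le i<I$, call the numbers $s_{i+1}+\sigma$ with $\sigma\in F_i$ the *marks of level $i$*. By Lemma 5, each lies within $\zeta$ of an element of $A_{i+1}$. Consequently, for $i\le I$ and $\sigma\in F_i$, no mark of level less than $i$ lies in
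$$H(i,\sigma)=(s_i+\sigma+3\zeta,\ C+\sigma-2\zeta].$$

Let $B'=B-3\zeta>0$. By (5), the mark $s_{i+1}+\sigma$ lies in $H(i,\sigma)$, at distance at least $B'$ from both ends. Marks of the same level are more than $\varepsilon U>B'$ apart. Hence the intervals $(c-B',c]$, one for each mark $c$, are pairwise disjoint.

Next consider the $m:=m_I$ intervals
$$(s_I+\sigma+3\zeta,\ s_I+\sigma+\varepsilon U-B],\qquad\sigma\in F_I .$$
They are pairwise disjoint because the offsets are more than $\varepsilon U$ apart. None meets an interval $(c-B',c]$, since the mark $c$ would then lie in $H(I,\sigma)$. By the second property of offsets, all intervals of both kinds lie in $(C-U,C]$. Adding their lengths gives
$$(B-3\zeta)\sum_{i<I}m_i+m\,(\varepsilon U-B-3\zeta)\le U .$$
Since $I\le1/\beta$ and $m_i\le2/\varepsilon$, it follows that
$$B\sum_{i\le I}m_i\le(1-m\varepsilon)U+O(\beta U/\varepsilon),$$
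with an absolute implied constant. As $m_i\le m$, we have $m_i-1\le(1-1/m)\,m_i$. The local steps therefore cost at most
$$\Big(1-\frac1m\Big)(1-m\varepsilon)\,U+O(\beta U/\varepsilon)\ \le\ (1-\sqrt\varepsilon)^2\,U+O(\beta U/\varepsilon),$$
where we used $1/m+m\varepsilon\ge2\sqrt\varepsilon$. Choosing $\beta$ small, and then $U$ large, completes the proof. ∎

We can now collect the bounds.

**Corollary 1.** *Let $C\ge2U^3$. For fixed $\alpha\in[0,2)$ and all sufficiently large $U$,*
$$\frac{(2-\alpha)^2}{32}\,U-1\ \le\ L(C,U,\alpha U)\ \le\ (2-\alpha)^2\,U .$$
*For every $\alpha>2$, we have $L(C,U,\alpha U)\le\ln U/(\alpha-2)$.*

*Proof.* The first inequality is Theorem 3(a). For $\alpha\le1$, the second holds because doing nothing after the first overflow loses less than $U$. For $1<\alpha<2$, apply Theorem 4 with $\varepsilon=(2-\alpha)^2$ and note that $1+(\alpha-1)^2<\alpha$. The last statement is Theorem 2 with $\Delta=\lfloor\ln U/(\alpha-2)\rfloor$. ∎

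One gap remains. For $C\ge2U^2$, the budget needed for a CR of exactly $1$ lies between $2U-\sqrt{32U}$ and $U\ln U$, by Theorems 3 and 1. We do not know whether $(2+o(1))U$ operations, or even $O(U)$, suffice for this.

## References

1. Berndt, S., Grage, K., Jansen, K., Johannsen, L., Kosche, M.: Robust online algorithms for dynamic choosing problems. arXiv:2104.09803 (2021)
2. Böckenhauer, H.-J., Klasing, R., Mömke, T., Rossmanith, P., Stocker, M., Wehner, D.: Online knapsack with removal and recourse. J. Comput. Syst. Sci. 155, 103697 (2026)
3. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms 16(1) (2020)
4. Fotakis, D., Gourvès, L., Pagourtzis, A., Patsilinakos, P.: Leveraging recourse and size bounds for online knapsack with removable items. arXiv:2610.40290 (2026). Preliminary version in IWOCA 2026
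5. Gomory, R.E.: On the relation between integer and noninteger solutions to linear programs. Proc. Natl. Acad. Sci. USA 53(2), 260–265 (1965)
6. Gourvès, L., Pagourtzis, A.: Removable online knapsack with bounded size items. In: SOFSEM 2024
7. Han, X., Kawase, Y., Makino, K., Yokomaku, H.: Online knapsack problems with a resource buffer. In: ISAAC 2019. arXiv:1909.10016
8. Iwama, K., Taketomi, S.: Removable online knapsack problems. In: ICALP 2002
9. Pisinger, D.: Linear time algorithms for knapsack problems with bounded weights. J. Algorithms 33(1), 1–14 (1999)
10. Polak, A., Rohwedder, L., Węgrzycki, K.: Knapsack and subset sum with small items. In: ICALP 2021. arXiv:2105.04035

## Appendix: Proof of Lemma 5

Let $x$ be a common item with $|x|>\varepsilon U$. Let $W\subseteq X$ satisfy $v(W)\ge2nU$ and $v(X\setminus W)\ge2nU$. We first find a subset of $X$ with value within $2U/n$ of $v(W)-|x|$.

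The class of $x$ has $M$ rare items in $X$, each of size within $U/M$ of $|x|$. If $W$ contains one of them, remove it and we are done.

Otherwise, greedily form $n$ disjoint bundles of items of $W$, each of total size in $[U,2U)$. Among the $n+1$ prefix sums of the bundle sizes, two have remainders modulo $|x|$ that differ by at most $|x|/n$. So some nonempty union of consecutive bundles has size within $U/n$ of $t|x|$, for an integer $t$. This size lies in $[U,2nU)$, which gives $1\le t\le3n/\varepsilon\le M/n$. Remove these bundles and insert $t-1$ rare items of the class of $x$. The resulting value differs from $v(W)-|x|$ by at most $U/n+tU/M\le2U/n$.

Applying the same argument to $X\setminus W$ and taking complements gives a subset with value within $2U/n$ of $v(W)+|x|$.

Now start from a subset of value $w$ and handle the terms of $\sigma$ one by one. Each term changes the value by at most $2U$, so all intermediate sets have value within $(2\ell+1)U$ of $C$. Since $M\ge2n+2\ell+1$, these sets and their complements have value at least $2nU$, as required. The accumulated error is at most $2\ell U/n\le\zeta$. ∎
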